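# One Independent Component Is Enough: Treatment Effects under Arbitrary Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Reizinger et al. (2025) observed that linear Independent Component Analysis (ICA) can estimate a treatment effect even when the confounding is nonlinear, and asked for a theory. We show that a suitable linear contrast can succeed even when the nonlinear confounders are never observed. We assume additive independent treatment noise and place no structure on the confounding. For every noise law we find a sharp threshold on the tails of the confounder. On one side only finitely many effects are compatible with the data, and on the other a whole interval can be. Nonlinearity generically reduces the finite list to one point. For sub-Gaussian treatments with non-Gaussian noise, that point is estimated at the root-$n$ rate, without instruments, proxies or nuisance estimates. We also construct confidence sets that are valid whether or not the effect is identified, and prove that their length is minimax optimal.

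## 1 Introduction

This work studies the Partially Linear Regression (PLR) model without the assumption that all confounders are observed.

When they are observed, non-Gaussian treatment noise is known to help. It makes Orthogonal Machine Learning (OML) less sensitive to errors in the estimated nuisance functions (Mackey et al., 2018; Jin et al., 2025). It also allows ICA to recover the effect when these functions are linear (Reizinger et al., 2025). The latter authors found experimentally that linear ICA stays accurate under nonlinear nuisance, and left its theory open.

A linear method cannot adjust for a nonlinear function of the covariates, so that function acts on it as a hidden confounder. Their observation therefore raises a larger question: how much hidden confounding can one independent non-Gaussian source overcome?

Our answer uses the complex zeros of the joint moment generating function of treatment and outcome. The treatment noise contributes straight lines of zeros, and their slope is the treatment effect. A confounder can add zeros but cannot remove these lines. The zeros added by a nonlinear confounder typically lie on curves, so the two kinds can be told apart.

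Our **main contributions** are:

- For every noise law, we determine the tail threshold at which arbitrary hidden confounding leaves finitely many candidate effects (Thm. 3.1).
- We give a criterion for the candidate to be unique. It holds with one noisy proxy, under explicit geometric conditions, and under generic curvature (Thm. 3.2). For bounded confounders it is also necessary for stable identification (Prop. 3.3).
- We construct a three-parameter contrast that yields minimax optimal confidence sets (Thm. 3.4) and a root-$n$ asymptotically normal estimator (Thm. 3.5). No method based on finitely many moments can match this (Prop. 3.6).
- We extend ICA identifiability to non-Gaussian additive noise of any strength, and identify linear causal graphs under nonlinear hidden confounding (Prop. 3.7).

## 2 Background

**Partially Linear Regression.** The PLR model (Robinson, 1988) is $T=g(X)+\eta$ and $Y=\theta T+f(X)+\varepsilon$. Suppose that $\eta$ is independent of $X$ and has a nonzero cumulant of order $r+1$. Given nuisance estimates with error $\epsilon$, the ACE estimator of Jin et al. (2025) has error $O(\epsilon^r+n^{-1/2})$. Hidden confounding keeps $\epsilon$ from vanishing.

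**Independent Component Analysis.** Mixing directions of independent non-Gaussian sources are identifiable (Kagan et al., 1973; Comon, 1994). This extends to overcomplete mixtures (Eriksson and Koivunen, 2004) and to additive Gaussian noise (see Forré, 2026). In these results everything other than the sources is Gaussian. We allow the remainder to be an arbitrary dependent vector.

**Hidden confounding.** If hidden confounders are independent, non-Gaussian and act linearly, overcomplete ICA determines the effect up to a finite list (Hoyer et al., 2008; Salehkaleybar et al., 2020). Recent refinements keep linearity (Cai and Hara, 2026; Dai et al., 2026). Point identification has been obtained from sign restrictions on one linear confounder (Lewbel et al., 2024), a linear proxy (Kivva et al., 2023), Gaussian confounders (Shuai et al., 2023), or two proxies with completeness conditions (Miao et al., 2018). Nonlinearity is known to aid identification in related models with a scalar latent variable (Janzing et al., 2009; Schennach and Hu, 2013).

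| Reference | Confounding | What is observed of it | Conclusion |
|---|---|---|---|
| Reizinger et al. (2025) | linear | all | root-$n$ estimate |
| Jin et al. (2025) | nonlinear, learnable | all | error $\epsilon^r+n^{-1/2}$ |
| Hoyer et al. (2008) | linear, independent sources | nothing | finite list |
| Thms. 3.1, 3.4 | arbitrary, light tails | nothing | finite list, minimax rate |
| Thms. 3.2, 3.5 | curved, light tails | nothing, or a proxy | root-$n$ estimate |

*Table 1: Assumptions on confounding under non-Gaussian treatment noise.*

**Borrowed ideas.** Convolution annihilates exponentials at the zeros of its transform. This classical fact underlies mean-periodic functions and incomplete location families (Schwartz, 1947; Mattner, 1993). We claim no novelty for the resulting instrument, which is a case of functional differencing (Bonhomme, 2012). Separating convolution factors by their sheets of zeros is an idea from blind deconvolution (Lane and Bates, 1987). Our contrast is related to kernel ICA (Bach and Jordan, 2002) and to estimation with a continuum of moments (Carrasco and Florens, 2000).

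### 2.1 Role of non-Gaussianity

Write $M_\eta(z)=\mathbb E e^{z\eta}$ for complex $z$, and define

$$
b^*(\eta)=\sup\{\beta\ge 0:\ M_\eta \text{ converges absolutely and has no zero on } |\mathrm{Re}\,z|<\beta\}.
$$

Uniform, Rademacher and Student laws have $b^*=0$. The Laplace law with scale one has $b^*=1$. Gaussian and Poisson laws have $b^*=\infty$. For light tails, non-Gaussianity forces $b^*<\infty$, by a standard quantitative form of Marcinkiewicz's theorem.

**Lemma 2.1.** *Suppose that $\mathbb Ee^{s\eta}\le e^{\sigma^2s^2/2}$ for real $s$, and that the cumulant $\kappa_r(\eta)$ is nonzero for some $r\ge3$. Then $M_\eta$ has a zero of modulus at most $(r!\,\sigma^2/|\kappa_r|)^{1/(r-2)}$.*

In particular, the nonzero kurtosis condition shared by FastICA and higher-order OML supplies a zero in an explicit disc.

## 3 Estimating Treatment Effects under Hidden Confounding

**Method summary.**

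1. Search for a complex $z$ and a real $t$ such that $e^{zT}$ has conditional mean zero given $Y-tT$ and any available covariates.
2. Report all $t$ that nearly satisfy this condition as a confidence set, or refine the best one into a point estimate.

All proofs are in Appx. A.

### 3.1 Nonlinear PLR with hidden confounders

**Definition 3.1 (Confounded PLR).** We observe $(X,T,Y)\in\mathbb R^d\times\mathbb R\times\mathbb R$, where

$$
T=U+\eta,\qquad Y=\theta T+V,\qquad \eta\perp\!\!\!\perp(U,V,X).
$$

The joint law of the *confounder* $(U,V,X)$ is arbitrary.

This covers $U=g(H)$ and $V=f(H)+\varepsilon$ for a hidden $H$ of any dimension. The covariate $X$ may be $H$ itself, a noisy measurement of $H$, or a constant.

For $b>0$ and an observed law $P$, let $\Theta_b(P;\eta)$ be the set of effects of all models that generate $P$, have the noise law of $\eta$, and satisfy $\mathbb Ee^{b|U|}<\infty$. When the noise law is unknown, the relevant set is

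$$
\Theta_b(P)=\bigcup_{\eta:\ b^*(\eta)<b}\Theta_b(P;\eta).
$$

**Theorem 3.1 (Identification threshold).** *Fix any noise law $\eta$ and any $b>0$.*

*(a) If $b>b^*(\eta)$, then $\Theta_b(P;\eta)$ is finite for every $P$. Moreover, $\Theta_b(P)$ is always at most countable.*

*(b) If $b<b^*(\eta)$, then $\Theta_b(P;\eta)$ contains an open interval for some $P$.*

Part (a) assumes nothing about $V$ or $X$, not even a finite mean. Its proof also gives a finite list for unknown noise whenever $M_\eta$ is known to vanish somewhere in a given compact subset of the strip $|\mathrm{Re}\,z|<b$. Part (b) shows that non-Gaussianity alone is insufficient. Poisson noise, for example, fails for every $b$.

### 3.2 Nonlinearity selects one candidate

**Definition 3.2 (Flat and curved confounders).** The confounder is *flat at* $z$, where $|\mathrm{Re}\,z|<b$, if for some real $\Delta\ne0$

$$
\mathbb E\big[e^{zU}\,\big|\,V+\Delta U,\ X\big]=0\quad\text{almost surely}.
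$$

It is *curved* if it is flat at no such $z$.

The standard flat example contains a hidden source that is independent of everything else, enters both equations linearly, and has a transform with a zero. This is the source of the ambiguity in linear latent-variable ICA.

**Theorem 3.2 (Point identification).** *Suppose that $\mathbb Ee^{b|U|}<\infty$ and $b>b^*(\eta)$. If the confounder is curved, then $\Theta_b(P)=\{\theta\}$. It is curved in each of the following cases.*

*(i) One proxy. For integrable $h(U)$, $\mathbb E[h(U)\mid X]=0$ implies $h(U)=0$. This holds if $U=g(X)$. It also holds if $U=g(H)$ and $X$ is $H$ plus independent noise with an unknown, nowhere vanishing characteristic function.*

*(ii) No zeros. $M_U$ has no zero on $|\mathrm{Re}\,z|<b$, as when $U$ is Gaussian.*

*(iii) Unique extreme points. $V=W+\varepsilon$, where $(U,W)$ is bounded and $\varepsilon$ is independent of it. For every $\Delta\neq0$, the function $w+\Delta u$ has a unique maximizer or a unique minimizer on the support of $(U,W)$.*

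*(iv) Generic curvature. $U$ is bounded with infinite support, $V=V_0+\lambda U^2$ where $V_0$ has all moments, and $\lambda$ lies outside a countable set determined by the law of $(U,V_0)$. For each $R$, only finitely many $\lambda$ give flatness at some $|z|\le R$.*

Cases (ii)–(iv) use no covariates. In (iv), the dependence between $U$ and $V_0$ is arbitrary. The conclusion excludes all competing models in $\Theta_b(P)$, including those with flat confounders.

For bounded confounders, curvedness is exactly the condition under which identification survives the addition of Gaussian or other infinitely divisible confounding.

**Proposition 3.3 (Necessity).** *Let $X$ be constant and let $\eta$ be sub-Gaussian with $b^*(\eta)<b$. Let $V=W+\varepsilon$, with $(U,W)$ bounded and $\varepsilon$ independent of it. The confounder is curved if and only if $\Theta_b$ is a singleton for every model obtained by adding to $(U,V)$ an independent infinitely divisible vector $(N_1,N_2)$ with $\mathbb Ee^{b|N_1|}<\infty$.*

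### 3.3 A linear contrast and its rates

Let $\Pi$ be the law of an independent pair $(\omega,\nu)$, where $\omega\sim\mathcal N(0,1)$, and $\nu$ is $0$ or a draw from $\mathcal N(0,I_d)$ with equal probability. Define an element of the complex space $L^2(\Pi)$, and its norm, by

$$
G(z,t)(\omega,\nu)=\mathbb E\,e^{zT+i\omega(Y-tT)+i\nu^\top X},\qquad D(z,t)=\|G(z,t)\|.
$$

Hats denote the versions computed from $n$ independent observations. Explicitly,

$$
\hat D(z,t)^2=\frac1{n^2}\sum_{j,l}e^{zT_j+\bar zT_l}\;e^{-(Y_j-Y_l-t(T_j-T_l))^2/2}\;\frac{1+e^{-\|X_j-X_l\|^2/2}}2 .
$$

This contrast has three real parameters, whatever the dimension of $X$ or $H$.

**Assumption 3.1.** For known constants $\sigma,R,L>0$, we have $\mathbb Ee^{T^2/\sigma^2}\le2$ and $|\theta|\le L$, and $M_\eta$ has a zero in $|z|\le R$.

By Lemma 2.1, some such $R$ exists whenever $T$ is sub-Gaussian and $\eta$ is neither Gaussian nor constant. We invert a test in the manner of Anderson and Rubin (1949):

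$$
\hat C=\Big\{t\in[-L,L]:\ \min_{|z|\le R}\hat D(z,t)^2\le \frac{2e^{\sigma^2R^2}}{\alpha n}\Big\}.
$$

Fix $r\in(0,1]$. Let $\mathcal P_m$ contain all models that satisfy Assum. 3.1 and $\mathbb E|Y|\le L$, and for which every open disc of radius $r$ centered in $|z|\le R+1$ holds at most $m$ zeros of $M_T$. Zeros are always counted with multiplicity. The last condition concerns only the observed treatment. By Jensen's formula it is automatic once $m$ exceeds a constant depending on $\sigma$ and $R$.

**Theorem 3.4 (Minimax confidence sets).** *Fix $\alpha\in(0,1/2)$ and $m\geq 1$. The constants below depend only on $(\sigma,R,L,r,m,\alpha)$.*

*(a) Under Assum. 3.1, $P(\theta\in\hat C)\ge1-\alpha$ for every $n$.*

*(b) Uniformly over $\mathcal P_m$, the set $\hat C$ is covered by at most $N_0$ intervals whose expected total length is at most $Cn^{-1/(2m)}$.*

*(c) Let $\sigma\ge2m$, $R\ge\pi/2$ and $L\ge2$. Every confidence set with coverage $1-\alpha$ on $\mathcal P_m$ has expected Lebesgue measure at least $cn^{-1/(2m)}$ at some model in $\mathcal P_m$.*

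The theorem does not assume curvedness. When the zeros of $M_T$ are simple and separated, it gives root-$n$ length uniformly over the hidden confounding.

For point estimation, take two independent samples of size $n$.

1. On the first, let $(\tilde z,\tilde t)$ minimize $\hat D$ over $|z|\le R$ and $|t|\le L$. Let $\hat k$ be the least $j\ge1$ with $\|\partial_z^j\hat G(\tilde z,\tilde t)\|\ge1/\log n$, or $1$ if there is none.
2. On the second, let $(\hat z,\hat\theta)$ minimize $\|\partial_z^{\hat k-1}\hat G(z,t)\|$ over $|z-\tilde z|+|t-\tilde t|\le1/\log n$.

**Theorem 3.5 (Root-$n$ estimation).** *Fix a model that satisfies Assum. 3.1 and whose confounder is flat at no $|z|\le R$. Then $\hat\theta-\theta=O_P(n^{-1/2})$. If $Y$ has a conditional density given $(T,X)$, then*

$$
\sqrt n\,(\hat\theta-\theta)/\hat s\ \Rightarrow\ \mathcal N(0,1),
$$

*where $\hat s^2$ is the plug-in variance of the influence function (6).*

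Together with Thm. 3.2(i), this shows that a linear contrast is root-$n$ consistent in the nonlinear PLR model. The functions $f$ and $g$ need no smoothness or sparsity, and they are never estimated.

The use of a non-polynomial contrast is essential.

**Proposition 3.6 (Finitely many moments are insufficient).** *Fix an integer $q$, a noise law with $q$ finite moments, and an effect $\theta$. For all $t$ near $\theta$ there are models with effect $t$, this noise law, constant $X$, and a bounded confounder satisfying Thm. 3.2(iii), that share all moments of $(T,Y)$ up to order $q$.*

Kurtosis-based FastICA, and OML or ACE of any fixed order, are therefore inconsistent on a class where Thm. 3.5 gives the parametric rate.

### 3.4 Multiple treatments and causal graphs

Suppose that $T_j=U_j+\eta_j$ and $Y=\sum_j\theta_jT_j+V$, with the $\eta_j$ independent of each other and of the confounder. Each treatment satisfies Defn. 3.1 once the others are absorbed into $V$ and appended to $X$. All the results above apply, and the other treatments serve as proxies.

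The same reasoning applies to ICA itself. Call a random vector in $\mathbb R^p$, $p\ge2$, *rounded* if it is the independent sum of a possibly degenerate Gaussian vector and a bounded vector $B$ with the following property. Every hyperplane through the origin contains a vector $w$ for which $w^\top x$ has a unique maximizer on the support of $B$. Examples include any $B$ whose support is an ellipsoid, and $B=(H,H^2,\dots,H^p)$ when the support of $H$ is a compact interval.

**Proposition 3.7 (ICA with non-Gaussian noise).** *Let $S$ have independent, nonconstant, sub-Gaussian, non-Gaussian coordinates. Let $N$ be rounded and independent of $S$.*

*(a) If $Z=AS+N$, where $A$ has any number of nonzero columns, then the law of $Z$ determines the set of column directions.*

*(b) If $Z=\Lambda Z+S+N$ with $\Lambda$ acyclic, then the law of $Z$ determines $\Lambda$.*

In (b), the hidden confounding may affect every variable and may be arbitrarily strong.

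## 4 Examples

We illustrate the theory with three analytic examples.

**A linear ambiguity removed by curvature.** Let $H$ and $\eta$ be independent and uniform on $[-1,1]$, with $H$ hidden and $\varepsilon$ independent of both. Set

$$
T=H+\eta,\qquad Y=\theta T+\beta H+\lambda H^2+\varepsilon .
$$

At $\lambda=0$, exchanging $H$ and $\eta$ shows that the effects $\theta$ and $\theta+\beta$ give the same data. For every $\lambda\ne0$, Thm. 3.2(iii) applies, and $\theta$ is root-$n$ estimable from $(T,Y)$ alone.

**Single-index nuisance.** Reizinger et al. (2025) use $g(x)=\phi(v^\top x)$ and $f(x)=\phi(w^\top x)$. Let $\phi$ be their sigmoid or $\tanh$, let $v,w$ be linearly independent, and let the covariates have full support. Then the support of $(g,f)$ is a rectangle, so Thm. 3.2(iii) applies. The effect remains identified after all covariates are discarded.

**Random discounts.** In demand estimation, suppose that an unrecorded unit discount is offered independently with probability $p\in(0,1)$. Then $b^*=|\log(p/(1-p))|$. Hidden price shifts with an exponential moment of order above $b^*$ leave finitely many candidates for the price effect. For every smaller order, some confounder with that moment leaves an interval.

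## 5 Discussion, Limitations, and Future Work

One independent source suffices to estimate a treatment effect under hidden confounding of unknown form. Linear confounding, on which ICA-based methods have concentrated, is an exceptional case that generic curvature removes.

The results rely on a constant effect and on exactly independent additive treatment noise. The constants can be large, since the variance of $e^{zT}$ may grow like $e^{\sigma^2|z|^2}$. We have not evaluated the method numerically. Thm. 3.4 is uniform, whereas Thm. 3.5 holds for each fixed model and may need large samples near a flat confounder.

We leave open the boundary $b=b^*(\eta)$, rates for noise with exponential or heavier tails, and the efficient combination of several zeros. We also do not analyze the `logcosh` contrast used in the experiments of Reizinger et al. (2025).

## A Proofs

Throughout, $F(s,\omega)=\mathbb Ee^{sT+i\omega Y}$ for complex $s$ and real $\omega$. We repeatedly use Fourier uniqueness: for integrable $\xi$, we have $\mathbb E[\xi\mid Z]=0$ if and only if $\mathbb E[\xi e^{iu^\top Z}]=0$ for all real $u$.

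### A.1 Proof of Lemma 2.1

Suppose that $M_\eta$ has no zero in $|z|<\rho$. Then $\log M_\eta$ is analytic there, vanishes at $0$, and has real part at most $\sigma^2\rho^2/2$. Carathéodory's coefficient inequality gives $|\kappa_r|/r!\le\sigma^2\rho^{2-r}$. This bounds the radius of every zero-free disc as claimed. ∎

### A.2 Proof of Theorem 3.1(a)

**Case 1: $\mathbb Ee^{\beta|T|}<\infty$ for all $\beta<b$.** Consider a model that generates $P$, with effect $t$ and $b^*(\eta)<b$. By independence, $M_\eta$ converges on $|\mathrm{Re}\,z|<b$, so it has a zero $\zeta$ there. Then $\mathbb E[e^{\zeta T}\mid U,V,X]=e^{\zeta U}M_\eta(\zeta)=0$, and hence

$$
\mathbb E[e^{\zeta T}\mid Y-tT,\ X]=0. \tag{1}
$$

In particular $M_T(\zeta)=0$. Let $m$ be the multiplicity of this zero.

Equation (1) gives $F(\zeta-i\omega t,\omega)=0$ for all $\omega$. As $\omega\to0$, the function $F(\cdot,\omega)$ converges locally uniformly to $M_T$. By Hurwitz's theorem it eventually has exactly $m$ zeros in a small disc around $\zeta$. For $\omega\ne0$, distinct values of $t$ give distinct zeros $\zeta-i\omega t$. So at most $m$ values of $t$ satisfy (1).

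For a fixed noise law we can use one fixed $\zeta$, which proves finiteness. Since $M_T$ has at most countably many zeros, $\Theta_b(P)$ is at most countable.

**Case 2: $\mathbb Ee^{\beta|T|}=\infty$ for some $\beta<b$.** We show that the effect is unique, by identification at infinity (cf. Chamberlain, 1986). Changing signs if needed, assume that $\mathbb Ee^{\beta T}=\infty$, and put $\bar F(x)=P(T\ge x)$.

The function $e^{bx}\bar F(x)$ is upper semicontinuous, tends to $0$ at $-\infty$, and is unbounded. Its maximizers $x_j$ on $(-\infty,j]$ therefore tend to infinity. They satisfy

$$
\bar F(x_j-u)\le e^{bu}\bar F(x_j)\qquad(u\ge0).
$$

Take any compatible model with effect $t$, and choose $c\ge0$ with $P(U\ge-c)\ge1/2$. Independence gives $P(\eta\ge y)\le2\bar F(y-c)$. Conditioning on $(U,V)$, we obtain

$$
P(|V|>K\mid T\ge x_j)\le2\,\mathbb E\big[e^{b(|U|+c)}\mathbf 1\{|V|>K\}\big].
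$$

Thus $Y-tT$ is tight under the laws $P(\cdot\mid T\ge x_j)$, which depend only on $P$. If two distinct effects were compatible, $T$ would be tight under them too. This contradicts $x_j\to\infty$. ∎

### A.3 Proof of Theorem 3.1(b)

Choose $b<b_1<b_2<b_3<b^*(\eta)$ and $\gamma\in(\frac{\pi}{2b_3},\frac\pi{2b_2})$. Choose $t_0>0$ with $(1+t_0)b_2<b_3$ and $(1+t_0)\frac{\pi}{2b_3}<\gamma$.

**Growth of $1/M_\eta$.** On $|\mathrm{Re}\,s|<b_3$, the function $M_\eta$ is bounded and has no zero. So $C-\log|M_\eta|$ is positive and harmonic there for a large $C$. The map $s\mapsto e^{i\pi s/(2b_3)}$ sends this strip onto the right half-plane. In a closed subsector, Harnack's inequality bounds a positive harmonic function at $u$ by a constant times $\max(|u|,|u|^{-1})$. Hence

$$
|M_\eta(s)|^{-1}\le\exp\big(Ce^{\pi|\mathrm{Im}\,s|/(2b_3)}\big)\qquad\text{for }|\mathrm{Re}\,s|\le(1+t_0)b_2. \tag{2}
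$$

**Signed solutions.** On the tube $|\mathrm{Re}\,s|,|\mathrm{Re}\,w|\le b_2$, for $\tau\in(0,1]$ and $|t|\le t_0$, define

$$
K_{\tau,t}(s,w)=\exp\Big\{\frac{s^2+w^2}2-\tau(\cos\gamma s+\cos\gamma w-2)\Big\}\,\frac{M_\eta(s)}{M_\eta(s+tw)} .
$$

Write $y=(\mathrm{Im}\,s,\mathrm{Im}\,w)$. On the tube, $\mathrm{Re}\cos\gamma s\ge\cos(\gamma b_2)\cosh(\gamma y_1)>0$, and likewise for $w$. Therefore $|K_{\tau,0}|\le Ce^{-\|y\|^2/2}$ uniformly in $\tau$. By (2) and the choice of $t_0$, also $|K_{\tau,t}|\le C_\tau e^{-\|y\|^2/2}$ uniformly in $|t|\le t_0$.

Define

$$
k_{\tau,t}(x)=(2\pi)^{-2}\int_{\mathbb R^2}K_{\tau,t}(a+iy)\,e^{-(a+iy)^\top x}\,dy .
$$

By Cauchy's theorem this does not depend on $a\in[-b_2,b_2]^2$. It is real by conjugate symmetry. Taking $a=b_2\,\mathrm{sign}(x)$ shows that it is $O(e^{-b_2\|x\|_1})$. Its integral is $K_{\tau,t}(0,0)=1$.

Let $\varphi$ be the standard bivariate normal density, and put $\|k\|_*=\int|k(x)|e^{b_1\|x\|_1}dx$. The same choice of $a$ and dominated convergence give two limits:

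- $\|k_{\tau,0}-\varphi\|_*\to0$ as $\tau\to0$;
- $\|k_{\tau,t}-k_{\tau,0}\|_*\to0$ as $t\to0$, for fixed $\tau$.

**Positivity.** Let $\ell$ be the density proportional to $e^{-b_1\|x\|_1}$. The ratio $\ell(x-x')/\ell(x)$ lies between $e^{-b_1\|x'\|_1}$ and $e^{b_1\|x'\|_1}$, so

$$
\frac{(k_{\tau,t}*\ell)(x)}{\ell(x)}\ \ge\ \int\varphi(x')e^{-b_1\|x'\|_1}dx'-\|k_{\tau,t}-\varphi\|_* .
$$

Fix a small $\tau$. The right side is then positive for all $t$ near $0$. So $k_{\tau,t}*\ell$ is a probability density, and it is at most a constant times $\ell$.

Draw $(U_t,W_t)$ from this density, independently of $\eta$. Set $T=U_t+\eta$ and $Y=W_t+t\eta$, with $X$ constant. This model has effect $t$, with $V=W_t-tU_t$ and $\mathbb Ee^{b|U_t|}<\infty$. For imaginary $s,w$, the transform of $(T,Y)$ is $K_{\tau,t}(s,w)M_\ell(s,w)M_\eta(s+tw)$. This does not depend on $t$. ∎

### A.4 Proof of Theorem 3.2

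In Case 2 of A.2 the effect is already unique. In Case 1, put $\Delta=\theta-t$. Independence gives

$$
G(z,t)(\omega,\nu)=M_\eta(z+i\omega\Delta)\ \mathbb E\,e^{zU+i\omega(V+\Delta U)+i\nu^\top X}. \tag{3}
$$

Suppose that $t\neq\theta$ satisfies (1) at some $z$. Then (3) vanishes identically. Its first factor has only isolated zeros in $\omega$, and its second is continuous. So the second vanishes identically, and the confounder is flat at $z$. This proves the first claim.

**(i)** Flatness gives $\mathbb E[e^{zU}\mid X]=0$ and hence $e^{zU}=0$, which is impossible. In the measurement example, $\mathbb E[h(U)e^{i\nu^\top X}]$ equals $\mathbb E[h(g(H))e^{i\nu^\top H}]$ times a nonzero factor. Fourier uniqueness gives the stated property.

**(ii)** Flatness at $z$ gives $M_U(z)=0$.

**(iii)** Let $B$ be a bounded random vector, and suppose that $w^\top x$ has a unique maximizer $x_0$ on its support. As $\tau\to\infty$, the law of $B$ tilted by $e^{\tau w^\top B}$ converges weakly to the point mass at $x_0$. For every complex vector $u$, therefore,

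$$
\frac{\mathbb Ee^{(u+\tau w)^\top B}}{\mathbb Ee^{\tau w^\top B}}\ \longrightarrow\ e^{u^\top x_0}\ne0 . \tag{4}
$$

Flatness gives $\mathbb Ee^{zU+i\omega(W+\Delta U)}\cdot\mathbb Ee^{i\omega\varepsilon}=0$ for real $\omega$. The second factor is nonzero near $\omega=0$. The first is entire in $\omega$, so it vanishes for all complex $\omega$. This contradicts (4) with $B=(U,W)$, $u=(z,0)$ and $w=\pm(\Delta,1)$.

**(iv)** Flatness can occur only at zeros of the entire function $M_U$, and each disc contains finitely many of these. Fix one zero $z$. It suffices to show that only finitely many pairs $(\lambda,\Delta)$ give flatness at $z$.

For $j\ge0$, consider the homogeneous polynomials

$$
p_j(a_0,a_1,a_2)=\mathbb E\big[e^{zU}(a_0V_0+a_1U+a_2U^2)^j\big].
$$

Let $\mathcal A$ be their common zero set in the complex projective plane. Each flat pair gives a point $[1:\Delta:\lambda]\in\mathcal A$. An infinite algebraic subset of this plane meets every line. So it suffices to show that $\mathcal A$ misses the line $a_0=0$.

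Suppose that $[0:a_1:a_2]\in\mathcal A$, and put $\chi(u)=a_1u+a_2u^2$. Then $\mathbb E[e^{zU}p(\chi(U))]=0$ for every polynomial $p$. Let $I$ be a compact interval containing the support of $U$. The set $\chi(I)$ is a segment or a parabolic arc. By Lavrentiev's theorem, polynomials are dense in the continuous functions on any planar compact set with empty interior and connected complement. Hence

$$
\mathbb E[e^{zU}\mid\chi(U)]=0 .
$$

If $a_2=0$ or $a_1/a_2\notin\mathbb R$, then $\chi$ is injective on $\mathbb R$. This gives $e^{zU}=0$, a contradiction.

Otherwise, conditioning on $\chi(U)$ is conditioning on $\rho=|U-u_0|$, where $u_0=-a_1/(2a_2)$ is real. A convex combination of $e^{z(u_0+\rho)}$ and $e^{z(u_0-\rho)}$ can vanish only if $2\rho\,\mathrm{Im}\,z$ is an odd multiple of $\pi$. So the bounded variable $U$ has finite support, again a contradiction. ∎

### A.5 Proof of Proposition 3.3

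Adding $(N_1,N_2)$ multiplies the second factor of (3) by $\mathbb Ee^{(z+i\omega\Delta)N_1+i\omega N_2}$. An exponential tilt of an infinitely divisible law is infinitely divisible, so this multiplier never vanishes. Curvedness is therefore preserved, and Thm. 3.2 gives one direction.

Conversely, suppose that the confounder is flat at $z$ with slope $\Delta\ne0$. Put $J=W+\Delta U$. As in A.4(iii), $\mathbb E[e^{zU}\mid J]=0$. In particular $z$ is not real. The polynomial $q(s)=(1-s/z)(1-s/\bar z)$ is thus bounded below by a positive constant on $\mathbb R$.

**Dividing out the zeros.** Let $E$ be the fundamental solution of $q(-\partial_x)$ supported on $x\ge0$. There it is a real linear combination of the real and imaginary parts of $e^{-zx}$. Convolve the law of $(U,J)$ with $E$ in the first coordinate, and call the result $\mu$.

Since $\mathbb E[e^{zU}\mid J]=\mathbb E[e^{\bar zU}\mid J]=0$, the measure $\mu$ vanishes to the right of the support of $U$. It is therefore a finite signed measure with compact support. Its transform is $M_\mu(s,w)=M_{(U,J)}(s,w)/q(s)$. This is positive on $\mathbb R^2$ and equals one at the origin.

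**Making both factors positive.** Fix $b_1>b$. Let $p$ be the product of two copies of the $\mathcal N(0,v)$ density convolved with the Laplace density of rate $b_1$. Each copy is log-concave and is a Gaussian mixture. So $\|\nabla\log p\|_\infty\le b_1$ and $-I/v\preceq\nabla^2\log p\preceq0$. Taylor's theorem gives, uniformly in $x$,

$$
(\mu*p)(x)/p(x)=M_\mu(-\nabla\log p(x))+O(1/v).
$$

For large $v$, then, $\mu*p$ is a probability density bounded by a constant times $p$.

Let $\varphi_v$ be the $\mathcal N(0,v)$ density. For large $v$,

$$
q(-\partial_x)\varphi_v(x)=\varphi_v(x)\Big(q(x/v)-\frac1{v|z|^2}\Big)
$$

is also a probability density. A variable $\eta'$ with this density has transform $q(s)e^{vs^2/2}$, so $b^*(\eta')\le|\mathrm{Re}\,z|<b$.

**The competing model.** Let $(N_1,N_2+\Delta N_1)$ be the independent sum of a draw from $p$ and a $\mathcal N(0,v)$ variable in the first coordinate. Then $(N_1,N_2)$ is infinitely divisible and $\mathbb Ee^{b|N_1|}<\infty$. Add it to $(U,V)$, and put $t=\theta-\Delta$. Comparing transforms gives

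$$
(T,\ Y-tT)\ \overset d=\ (U'+\eta+\eta',\ \ J'+\Delta\eta+\varepsilon),
$$

where $(U',J')\sim\mu*p$, $\eta$, $\eta'$ and $\varepsilon$ are independent. This is a model with effect $t\ne\theta$ and noise $\eta'$, and $\mathbb Ee^{b|U'+\eta|}<\infty$. ∎

### A.6 Proof of Theorem 3.4

We first record a uniform bound. Each derivative of $e^{zT+i\omega(Y-tT)+i\nu^\top X}$ in $(\mathrm{Re}\,z,\mathrm{Im}\,z,t)$ has modulus $|\omega|^{j}|T|^{l}|e^{zT}|$ for some $j,l$. So the corresponding derivative of $\hat G-G$ has expected squared norm at most $C/n$ on bounded sets. Sobolev's inequality on a box in $\mathbb R^3$, applied to each Hilbert coordinate and summed, gives

$$
\mathbb E\sup_{|z|\le R+1,\ |t|\le L+1}\|\partial^a(\hat G-G)(z,t)\|^2\le C_a/n \tag{5}
$$

for every multi-index $a$.

**(a)** Let $\zeta$ be a zero of $M_\eta$ with $|\zeta|\le R$. By (1), $G(\zeta,\theta)=0$. Hence

$$
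\mathbb E\hat D(\zeta,\theta)^2=\mathbb E|e^{\zeta T}|^2/n\le2e^{\sigma^2R^2}/n,
$$

where we used $2R|T|\le T^2/\sigma^2+\sigma^2R^2$. Markov's inequality gives coverage.

**(b)** *Step 1: $F$ is small only near its zeros.* We have $|F(s,\omega)|\le2e^{\sigma^2|s|^2/4}$. Also $|F(0,\omega)|\ge1/2$ for $|\omega|\le1/(2L)$. For such $\omega$, Jensen's formula bounds the number of zeros of $F(\cdot,\omega)$ in $|s|\le R+2$ by a constant $N_0$.

Let $\rho(s,\omega)$ be the minimum of $1$ and the distance from $s$ to the zeros of $F(\cdot,\omega)$. We claim that there are $c>0$ and $0<\omega_0\le\min\{1,1/(2L)\}$ such that, throughout $\mathcal P_m$,

$$
|F(s,\omega)|\ge c\,\rho(s,\omega)^m\qquad(|s|\le R+1,\ |\omega|\le\omega_0).
$$

Otherwise there are models and points with $\omega_j\to0$, $s_j\to s_\infty$ and $|F_j(s_j,\omega_j)|<\rho_j^m/j$. By Montel's theorem, a subsequence of $F_j(\cdot,0)$ converges locally uniformly to an entire $M$ with $M(0)=1$. By Cauchy–Schwarz and $\mathbb E|Y|\le L$, we have $|F_j(s,\omega)-F_j(s,0)|\le C|\omega|^{1/2}$ for bounded $s$. So $F_j(\cdot,\omega_j)\to M$ as well.

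By Hurwitz's theorem and the definition of $\mathcal P_m$, the order $k$ of $M$ at $s_\infty$ is at most $m$. Divide $F_j(\cdot,\omega_j)$ by the monic polynomial formed from its $k$ zeros that tend to $s_\infty$. The quotient converges near $s_\infty$ to $M(s)/(s-s_\infty)^k$, which is nonzero there. Hence $|F_j(s_j,\omega_j)|\ge c'\rho_j^k\ge c'\rho_j^m$ for large $j$. This contradiction proves the claim.

*Step 2: packing.* Suppose that $t_0,\dots,t_{N_0}\in[-L,L]$ are pairwise at least $\delta$ apart, and that $D(z_l,t_l)\le\epsilon$ with $|z_l|\le R$. Put $s_l(\omega)=z_l-i\omega t_l$. Because $\Pi(\nu=0)\geq1/2$,

$$
\int_0^{\omega_0}\sum_l|F(s_l(\omega),\omega)|^2\,d\omega\le C\epsilon^2 .
$$

So all $|F(s_l(\omega),\omega)|$ are at most $C'\epsilon$ on more than half of $[0,\omega_0]$. For each pair $l\ne l'$, the set of $\omega$ with $|s_l(\omega)-s_{l'}(\omega)|\le c_1\delta$ has length at most $2c_1$. Take $c_1$ so small that these sets together cover less than half of $[0,\omega_0]$.

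For some $\omega$, the $N_0+1$ points $s_l(\omega)$ are then $c_1\delta$-separated and, by Step 1, satisfy $\rho(s_l,\omega)\le C''\epsilon^{1/m}$. If this bound is below $1$, two of the points lie that close to the same zero, so $\delta\le C\epsilon^{1/m}$. If it is not, the same inequality follows from $\delta\le2L$.

Taking a maximal separated subset, we conclude that $\{t\in[-L,L]:\min_{|z|\le R}D(z,t)\le\epsilon\}$ is covered by $N_0$ intervals of length $C\epsilon^{1/m}$. This set contains $\hat C$ when

$$
\epsilon=\big(2e^{\sigma^2R^2}/(\alpha n)\big)^{1/2}+\sup\|\hat G-G\|.
$$

Bound (5) and Jensen's inequality finish the proof of (b).

**(c)** We use moment matching (cf. Wu and Yang, 2020). Let $\xi_1,\dots,\xi_m$ be independent Rademacher variables, and let $\varepsilon\sim\mathcal N(0,1)$ be independent of them. For $0<\delta\le1/m$ and $a\in[0,\pi]$, put

$$
\theta_l=\delta\cos(a+2\pi l/m),\qquad T=\sum_l\xi_l,\qquad W=\sum_l\theta_l\xi_l,\qquad Y=W+\varepsilon .
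$$

Take $X$ constant and $\eta=\xi_m$. This defines a model $P_a$ with effect $\theta_m=\delta\cos a$. Since $M_T=\cosh^m$, it belongs to $\mathcal P_m$.

The power sums $\sum_l\theta_l^j$ with $j<m$ do not depend on $a$. By exchangeability, $\mathbb E[W^j\mid T]$ is a symmetric polynomial of degree $j$ in the $\theta_l$. So it does not depend on $a$ for $j<m$ either.

Let $\varphi$ be the standard normal density. The conditional density of $Y$ is $\mathbb E[\varphi(y-W)\mid T]$, and $|W|\le m\delta\le1$. Taylor's theorem gives

$$
\chi^2(P_a\,\|\,P_0)\le C\delta^{2m}\int\frac{\sup_{|w|\le1}\varphi^{(m)}(y-w)^2}{\inf_{|w|\le1}\varphi(y-w)}\,dy\le C'\delta^{2m}.
$$

Take $\delta=cn^{-1/(2m)}$ with $c$ small. Then $P_a^n$ and $P_0^n$ are within $1/4$ in total variation for every $a$. Under $P_0$, a valid confidence set thus contains each point of $[-\delta,\delta]$ with probability at least $1-\alpha-1/4\ge1/4$. By Fubini's theorem, its expected measure is at least $\delta/2$. ∎

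### A.7 Proof of Theorem 3.5

Since $\Pi$ has full support, $D(z,t)=0$ forces $G(z,t)$ to vanish at every $(\omega,\nu)$. By (1) and (3), the zeros of $D$ in the search region form a nonempty finite set of points $(\zeta,\theta)$, each with $M_T(\zeta)=0$. By (5), $D(\tilde z,\tilde t)=O_P(n^{-1/2})$, so $(\tilde z,\tilde t)$ approaches this set in probability.

Let $(\zeta,\theta)$ be the nearest point of the set. It depends only on the first sample and has finitely many possible values. We may therefore treat each value separately.

**Local expansion.** Put $Q(s)(\omega,\nu)=\mathbb Ee^{sT+i\omega V+i\nu^\top X}$. This is an entire $L^2(\Pi)$-valued function, with $Q(\zeta)=0$ and $Q(0)\ne0$. Let $k\geq1$ be its order of vanishing at $\zeta$, and put $h=Q^{(k)}(\zeta)\ne0$.

Write $u=z-\zeta$, $\Delta=\theta-t$ and $\rho=|u|+|\Delta|$. Then $G(z,t)(\omega,\nu)=Q(z+i\omega\Delta)(\omega,\nu)$. The derivatives of $Q$ are bounded on vertical strips, uniformly in $(\omega,\nu)$, and $\omega$ has all moments. So for $0\le j\le k$,

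$$
\partial_z^jG(z,t)=h\,\frac{(u+i\omega\Delta)^{k-j}}{(k-j)!}+O(\rho^{k-j+1})\quad\text{in }L^2(\Pi).
$$

When $\rho>0$, the factor $u+i\omega\Delta$ vanishes for at most one $\omega$. By homogeneity and compactness, the leading term has norm between two positive multiples of $\rho^{k-j}$.

Taking $j=0$ shows that $(\tilde z,\tilde t)$ is within $O_P(n^{-1/(2k)})$ of $(\zeta,\theta)$. Taking $1\le j\le k$ and using (5) then shows that $\hat k=k$ with probability tending to one.

**Second step.** Let $\hat\Psi=\partial_z^{k-1}\hat G$ be computed on the second sample, and put $\hat\Psi_0=\hat\Psi(\zeta,\theta)=O_P(n^{-1/2})$. Uniformly on the second search region, (5) gives

$$
\hat\Psi(z,t)=\hat\Psi_0+h\,(u+i\omega\Delta)+O(\rho^2)+O_P(\rho n^{-1/2}).
$$

With probability tending to one, this shrinking region contains all points with $\rho\le1/(2\log n)$. Comparing the minimizer with $(\zeta,\theta)$ shows that it has $\rho=O_P(n^{-1/2})$. The quadratic $\|\hat\Psi_0+h(u+i\omega\Delta)\|^2$ is strongly convex in $(u,\Delta)\in\mathbb C\times\mathbb R$. So the minimizer differs from the minimizer of this quadratic by $o_P(n^{-1/2})$.

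Put $\bar\omega=\int\omega|h|^2d\Pi/\|h\|^2$ and $h_1=i(\omega-\bar\omega)h$. Then $h_1\ne0$ and $h_1\perp h$. Solving the least-squares problem gives

$$
\hat\theta-\theta=\frac1n\sum_{j=1}^n\psi(T_j,V_j,X_j)+o_P(n^{-1/2}),\qquad
\psi=\frac{\mathrm{Re}\,\big\langle T^{k-1}e^{\zeta T+i\omega V+i\nu^\top X},\,h_1\big\rangle}{\|h_1\|^2}. \tag{6}
$$

The function $\psi$ has mean zero and finite variance. This proves the rate.

**Normal limit.** The function $\psi$ is smooth in $V$, and

$$
\mathbb E[T\,\partial_V\psi]=\mathrm{Re}\langle i\omega h,h_1\rangle/\|h_1\|^2=1 .
$$

The derivative of a smooth function vanishes almost everywhere on its zero set. If $V$ has a conditional density given $(T,X)$, then $\psi=0$ almost surely would force $\partial_V\psi=0$ almost surely. This contradicts the last display, so $\mathrm{Var}(\psi)>0$.

Define $\hat s^2$ as the empirical second moment of $\psi$ after replacing $(\zeta,V,k,h)$ by $(\hat z,\ Y-\hat\theta T,\ \hat k,\ \partial_z^{\hat k}\hat G(\hat z,\hat\theta))$. The function $\psi$ is locally Lipschitz in $(\zeta,\theta,h)$ with a square-integrable envelope, so $\hat s^2$ is consistent. The central limit theorem, applied conditionally on the first sample, completes the proof. ∎

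### A.8 Proof of Proposition 3.6

Let $(U,V)$ be uniform on $[-1,1]^2$, and put $\Delta=\theta-t$. We need $(U_t,V_t)$ such that $(U_t+\eta,V_t)$ and $(U+\eta,\ V+\Delta(U+\eta))$ have the same moments up to order $q$.

The binomial formula turns this requirement into a triangular linear system for the moments of $(U_t,V_t)$. Its solution is continuous in $\Delta$, and at $\Delta=0$ it equals the moments of the uniform law.

The Gram matrix of the monomials of degree at most $q$ on the square is invertible. So the required moments are those of $1/4+p_\Delta$ on the square, for a polynomial $p_\Delta$ whose coefficients tend to zero with $\Delta$. For small $\Delta$ this is a strictly positive density. Its support is the square, which satisfies Thm. 3.2(iii). ∎

### A.9 Proof of Proposition 3.7

**(a)** Let $A_k$ be the columns of $A$. On $\mathbb C^p$,

$$
M_Z(u)=M_N(u)\prod_kM_{S_k}(u^\top A_k).
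$$

Consider a hyperplane $\{u:u^\top a=\zeta\}$ with $a\in\mathbb R^p\setminus\{0\}$ and $\zeta\in\mathbb C$. A finite product of entire functions vanishes on it if and only if one factor does.

The factor $M_N$ cannot vanish on it. The Gaussian part of $M_N$ has no zeros. For the bounded part, choose a real $w\perp a$ with a unique maximizer. The hyperplane contains $u+\tau w$ whenever it contains $u$, so (4) applies.

If $a$ is not parallel to $A_k$, then $u^\top A_k$ takes the value $0$ on the hyperplane, and $M_{S_k}(0)=1$. If $a$ is parallel to $A_k$, the $k$th factor vanishes on the hyperplane for a suitable $\zeta$, by Lemma 2.1. So the column directions are exactly the real normals of the hyperplanes on which $M_Z$ vanishes.

**(b)** Put $A=(I-\Lambda)^{-1}$, so that $Z=AS+AN$. Invertible linear maps preserve roundedness. By (a), the matrix $A$ is determined up to column order and scale.

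As in Shimizu et al. (2006), acyclicity leaves exactly one column order with a nonzero diagonal. The unit diagonal of $A$ fixes the scales. Hence $\Lambda=I-A^{-1}$ is determined. ∎
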